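# Conditional quantum hardness of weakly learning AC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much better than a coin flip a quantum learner can predict a depth-$d$, size-$n$ $\mathsf{AC}^0$ circuit under the uniform distribution, given quantum membership queries. Arunachalam, Grilo and Sundaram conditionally ruled out bias $1/\mathrm{polylog}\,n$ and asked whether bias $1/\mathrm{poly}(n)$ can be ruled out as well. We prove two stronger lower bounds.

1. **A nearly optimal bound on the bias.** Assume that some pseudo-random generator of constant locality and polynomial stretch is secure against quasi-polynomial-size quantum circuits. Then for every $d\ge4$, polynomially many quantum queries and quasi-polynomial time cannot guarantee bias better than $2^{-\Omega(\log^{d-2}n)}$. The exponent $d-2$ cannot be raised above $d-1$: five quantum examples give bias $2^{-O(\log^{d-1}n\,\log\log n)}$ with probability at least $1/3$.

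2. **An explicit exponent for the running time.** Assume the strongly sub-exponential hardness of Ring-LWE used by Arunachalam et al. Then for every $1\le\nu<(d-2)/4$, no quantum learner achieves bias $2^{-\log^\nu n}$ in time $2^{\log^\nu n}$. As $d$ grows, this exponent is within a factor $4+o(1)$ of that of the known learning algorithms.

Both proofs use an unconditional product theorem for predicting random functions with quantum queries.

## 1 Introduction

Constant-depth circuits are among the richest concept classes with a non-trivial learning algorithm. Linial, Mansour and Nisan [LMN93] learn them under the uniform distribution in quasi-polynomial time, using the concentration of their Fourier spectrum. A quantum learner can sample from that spectrum directly, and Bshouty and Jackson [BJ99] used this to learn depth-2 circuits from quantum examples in polynomial time.

Arunachalam, Grilo and Sundaram [AGS19] showed that this does not extend to all of $\mathsf{AC}^0$. If Ring-Learning with Errors (RLWE) is sufficiently hard, then quantum learners need quasi-polynomial time. Their theorem leaves two quantities undetermined.

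The first is the *bias*, the learner's advantage over a random guess. Their lower bound requires bias at least $1/\mathrm{polylog}\,n$, and they leave weak learners, of bias $1/\mathrm{poly}(n)$, as an open problem [AGS19, Section 4.2]. The second is the exponent of $\log n$ in the running time, which is related to the depth only through an unspecified constant. This suggests the following question.

> As a function of the depth, how much bias can an efficient quantum learner achieve on $\mathsf{AC}^0$, and how much time does it need to do better?

Under cryptographic assumptions, we determine the exponent of the bias up to an additive $1$. We determine the exponent of the time up to a factor of about $4$.

### 1.1 Learning model

Let $\mathsf{AC}^0_d(n)$ be the class of functions on $n$ bits computed by depth-$d$ circuits with at most $n$ AND and OR gates of unbounded fan-in. A learner has quantum membership queries to an unknown $f\in\mathsf{AC}^0_d(n)$ and outputs a classical circuit $h$, which need not lie in the class. It *has bias $\beta$* if, for all large $n$ and every $f$, with probability at least $1/3$,
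$$\Pr_x[h(x)=f(x)]\ge \tfrac12+\beta ,$$
where $x$ is uniform.

Our lower bounds apply a fortiori to the more usual success probability $2/3$. They also cover quantum examples $2^{-n/2}\sum_x|x,f(x)\rangle$, since one query prepares one example.

### 1.2 What Fourier concentration achieves

Tal [Tal17] proved that most of the Fourier mass of any $f\in\mathsf{AC}^0_d(n)$ lies on $2^{O(\log^{d-1}n\,\log\log n)}$ coefficients. With membership queries, this gives a learner of constant bias whose running time has the same form. Alternatively, a quantum learner can draw one Fourier sample and output the resulting parity with a random sign. This takes polynomial time and has bias $2^{-O(\log^{d-1}n\,\log\log n)}$ (Appendix A). Thus neither exponent in our question can exceed $d-1$.

**Related work.** Kharitonov [Kha93] proved quasi-polynomial hardness of learning $\mathsf{AC}^0$ with classical queries. His result rests on factoring, so it does not constrain quantum learners. The closest work to ours is [AGS19], which replaces factoring by RLWE using the pseudo-random functions of Banerjee, Peikert and Rosen [BPR12].

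Applebaum and Raykov [AR16] and Daniely and Vardi [DV21] used assumptions about Goldreich's local functions to show that depth-3 circuits are hard to learn from classical random examples. In those reductions the example names the seed bits to be read, so they do not allow the learner to choose its inputs.

On the algorithmic side, depth-3 circuits can be learned in time $n^{O(\log n\log\log n)}$ from quantum examples [ADGO25], and in time $n^{O(\log n/\log\log n)}$ from queries [DNF27]. Both bounds have the form $2^{\log^{2\pm o(1)}n}$, in line with the exponent $d-1$.

### 1.3 Our results

The following table concerns $\mathsf{AC}^0_d(n)$ under the uniform distribution.

| | Quantum queries | Time | Bias | Assuming |
|---|---|---|---|---|
| Impossible [AGS19] | any | $2^{\log^\nu n}$, $\nu$ not explicit in $d$ | $1/\mathrm{polylog}\,n$ | RLWE |
| Impossible (Result 2) | $\mathrm{poly}(n)$ | $2^{\mathrm{polylog}\,n}$ | $2^{-\Omega(\log^{d-2}n)}$ | local generators |
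| Impossible (Result 3) | any | $2^{\log^\nu n}$, $1\le\nu<\frac{d-2}4$ | $2^{-\log^\nu n}$ | RLWE |
| Possible (Appendix A) | 5 examples | $\mathrm{poly}(n)$ | $2^{-O(\log^{d-1}n\log\log n)}$ | nothing |

#### 1.3.1 Random tables vs. quantum learning

The information-theoretic step in [AGS19] bounds how well one can predict a single random function. We need a bound that multiplies over independent functions.

**Result 1.** *Let $g_1,\dots,g_m:[L]\to\{\pm1\}$ be independent and uniformly random, and let $F(x)=\prod_i g_i(x_i)$. Any hypothesis produced with $Q$ quantum queries to $F$ has expected squared correlation at most $(4(Q+1)/L)^m$ with $F$.*

For $m=1$ this removes a $\log L$ factor from under the square root in [AGS19, Lemma 4.1]. The proof expands the learner's state in the Fourier basis and bounds the norm of a truncated operator. This technique appears in Ambainis et al. [ABSW13]. In our setting the operator is a tensor power.

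#### 1.3.2 Conditional hardness for very small bias

**Result 2.** *Suppose there is a generator of constant locality and polynomial stretch that is secure against quasi-polynomial-size quantum circuits. For all $d\ge4$ and $c\ge1$ there is $\gamma>0$ such that no quasi-polynomial-time learner making $n^c$ quantum queries has bias $2^{-\gamma\log^{d-2}n}$ on $\mathsf{AC}^0_d(n)$.*

There is a known obstacle to using polynomial-stretch generators here. The output must be longer than the learner's query budget, whereas the circuit computing the $i$-th output bit from $i$ must be smaller than that budget. The description of a generator is usually longer than its output. This is the issue that led [AGS19] to withdraw an earlier argument based on generators.

We avoid it by applying one small generator along every axis of an $\sigma$-dimensional array. The output is a pseudo-random table of length $n^{\sigma/2}$, while the seed and the generator's wiring have length about $\sqrt n$ for every constant $\sigma$. An entry of the table is determined by constantly many bits, obtained in two rounds of look-ups. The remaining depth can therefore be spent on XORing $\Omega(\log^{d-3}n)$ independent tables. By Result 1, each table costs the learner a polynomial factor in bias.

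#### 1.3.3 Conditional hardness for quasi-polynomially many queries

The concepts in Result 2 can be learned with a larger polynomial number of queries. To bound the time without restricting queries, we need a table of quasi-polynomial length.

**Result 3.** *Suppose RLWE is strongly sub-exponentially hard for quantum algorithms. For every $d\ge7$ and $1\le\nu<(d-2)/4$, no quantum learner running in time $2^{\log^\nu n}$ has bias $2^{-\log^\nu n}$ on $\mathsf{AC}^0_d(n)$.*

We use the same function family as [AGS19], and the improvement comes from its evaluation. Consider $k$ input bits, ring dimension $N$ and a $\kappa$-bit modulus. We arrange all multiplications, the inverse Fourier transform and the Chinese remaindering along one tree with $O(kN\kappa)$ leaves. Each level of the circuit combines almost $\log n$ subtrees, and all carries together cost one more level. Security requires $\kappa\approx k$ and $N\approx k^2$, which explains the factor $4$.

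The construction also gives a conditional natural-proofs barrier with an explicit exponent (Corollary 4.5).

### 1.4 Open questions

**The exact exponent of the bias.** Our bounds leave it between $d-2$ and $d-1$. The loss comes from the second round of look-ups.

**The exact exponent of the time.** We do not prove that the exponent $d-1$ is optimal for learners with queries. Can $(d-2)/4$ be raised to $(1-o(1))d$ under a standard assumption?

### Organization

Section 2 fixes notation. Section 3 states the assumptions and constructs pseudo-random tables with shallow circuits. Section 4 proves Result 1 and derives the two lower bounds. Appendix A gives the Fourier-sampling learner.

## 2 Preliminaries

### 2.1 Notation and conventions

Logarithms are base $2$, and $d$ is a constant. We identify a bit $b$ with $(-1)^b$ when convenient, so that XOR becomes multiplication. The *correlation* of two functions is $\langle h,f\rangle=\mathbb E_x[h(x)f(x)]$, so bias $\beta$ means correlation $2\beta$. A *table* is the list of all values of a Boolean function.

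A learner is stopped once it exceeds its time or query bound, whatever its oracle, and a malformed output counts as a constant hypothesis. The *advantage* of a distinguisher is its acceptance probability on the pseudo-random distribution minus its acceptance probability on the uniform one. All our distinguishers receive classical input.

### 2.2 Circuits

An *$(r,w)$-network* is a circuit with $r$ layers, in which each gate computes an arbitrary Boolean function of at most $w$ bits of the preceding layer. The following conversion is standard.

**Lemma 2.1.** *A function computed by an $(r,w)$-network has an AND/OR circuit over literals of depth $r+1$ with $O(rw^r2^w)$ gates. Its top gate can be chosen to be of either type.*

**Proof.** At most $rw^r$ gates affect the output. For every gate in layer $j$, and for its negation, we build circuits of depth $j+1$ with each type of top gate. For $j=1$, use a DNF and a CNF.

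For $j>1$, write the gate as a DNF of its inputs, substitute their AND-topped circuits, and merge the two adjacent levels of ANDs. The AND-topped circuit is obtained dually. Each network gate contributes $O(2^w)$ new gates. ∎

### 2.3 Primes in progressions

We use the following consequence of the quantitative form of Linnik's theorem [IK04, Chapter 18].

**Fact 2.2.** *There is a constant $C_0$ such that, for all large $N$, there are at least $N$ primes $p\le N^{C_0}$ with $p\equiv1\pmod{2N}$.*

## 3 Hardness assumptions and cryptographic constructions

### 3.1 Local pseudo-random generators

**Assumption 1.** There are a constant $\tau>0$ and maps $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, each of whose output bits depends on $O(1)$ input bits, with the following property. For every constant $C$ and all large $\lambda$, quantum circuits of size $2^{\log^C\lambda}$ distinguish the output on a uniform seed from a uniform string with advantage at most $\lambda^{-C}$.

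The usual candidate is Goldreich's generator [Gol00] on a random hypergraph. The classical, sub-exponential form of this assumption is used, for instance, in [JLS21]. Recent work shows that expansion of the hypergraph does not by itself ensure security [BLRS26, HS26]. Assumption 1 only asks that *some* local generator be secure.

#### 3.1.1 A long table with a short description

Fix an integer $\sigma\ge2$. Let
$$\lambda=2^u,\qquad \Sigma=\{0,1\}^u,\qquad w=\sigma u,\qquad L=2^{\sigma w}.$$
Compose a constant number of the generators in Assumption 1, at increasing lengths, and truncate the output. This gives a generator $G$ from $\lambda$ bits to $\lambda^\sigma$ bits, with constant locality $\ell=\ell(\sigma)$. By a hybrid argument over the stages, it has the same security guarantee.

Index the seed by $\Sigma$ and the output by $\{0,1\}^w$. Then
$$G(z)_y=\Phi_y\big(z_{\Gamma_1(y)},\dots,z_{\Gamma_\ell(y)}\big)$$
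for some predicates $\Phi_y:\{0,1\}^\ell\to\{0,1\}$ and maps $\Gamma_a:\{0,1\}^w\to\Sigma$.

Start from a uniformly random array $K_0:\Sigma^\sigma\to\{0,1\}$. For $j=1,\dots,\sigma$, apply $G$ to every line in direction $j$:
$$K_j(y_1,\dots,y_j,z)=G\big(K_{j-1}(y_1,\dots,y_{j-1},\,\cdot\,,z)\big)_{y_j},\qquad y_i\in\{0,1\}^w,\ z\in\Sigma^{\sigma-j}.$$
Let $\mathcal T$ be the distribution of the final table $g=K_\sigma$, which has length $L$. Its security follows from a level-by-level hybrid argument, as in [GGM86].

**Lemma 3.1.** *Under Assumption 1, let $m\le\mathrm{poly}(\lambda)$. Quantum circuits of size $2^{\mathrm{polylog}\,\lambda}$ distinguish $m$ independent tables from $\mathcal T$ from $m$ uniform tables with advantage $o(1)$.*

**Proof.** In hybrid $j$, choose each of the $m$ arrays $K_j$ uniformly and then perform steps $j+1,\dots,\sigma$. Hybrid $0$ is $\mathcal T^m$, and hybrid $\sigma$ is uniform.

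In hybrid $j-1$, the lines of the arrays $K_j$ in direction $j$ are outputs of $G$ on independent uniform seeds. There are at most $mL$ such lines. Replacing them one at a time by uniform strings gives hybrid $j$.

In each replacement, everything except the challenge line can be generated by a circuit of size $\mathrm{poly}(\lambda)$. Each replacement therefore changes the acceptance probability by $\lambda^{-\omega(1)}$. There are at most $\sigma mL=\mathrm{poly}(\lambda)$ replacements. ∎

**Lemma 3.2.** *Let $d\ge4$, $B=\ell^\sigma+\sigma2^\ell$ and $m=\lfloor w/B\rfloor w^{d-4}$, where $w\ge B$. For all $g_1,\dots,g_m$ in the support of $\mathcal T$, the function $g_1(x_1)\oplus\dots\oplus g_m(x_m)$ has a depth-$d$ circuit with $2^w\mathrm{poly}(w)$ gates.*

**Proof.** Unfold the recursion for $K_\sigma$. The value $g(y_1,\dots,y_\sigma)$ is a fixed function of $B$ bits: the truth tables of $\Phi_{y_1},\dots,\Phi_{y_\sigma}$, and the entries
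$$K_0\big(\Gamma_{a_1}(y_1),\dots,\Gamma_{a_\sigma}(y_\sigma)\big),\qquad (a_1,\dots,a_\sigma)\in[\ell]^\sigma. \tag{1}$$
We build a $(d-1,w)$-network.

- For each of the $m$ tables, layer 1 computes all bits of $\Gamma_a(y_j)$ and of the truth table of $\Phi_{y_j}$. Each depends on the $w$ bits of $y_j$.
- Layer 2 computes the entries (1), each from its $\sigma u=w$ address bits, and copies the truth tables.
- Each gate of layer 3 reads the $B$ bits belonging to each of $\lfloor w/B\rfloor$ tables, and outputs the XOR of these tables' values.
- The remaining $d-4$ layers form a $w$-ary tree of XOR gates.

Now apply Lemma 2.1. ∎

### 3.2 Ring-LWE

Let $N$ be a power of two and $R=\mathbb Z[X]/(X^N+1)$. For a constant $\eta>2$, put
$$\kappa=\lceil N^{1/\eta}\rceil,\qquad q=2^\kappa,\qquad R_q=R/qR .$$
An RLWE sample with secret $s$ and error distribution $\Upsilon$ is a pair $(a,as+e)$, where $a\in R_q$ is uniform and $e\sim\Upsilon$.

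**Assumption 2.** For every constant $\eta>2$ there is an efficiently samplable distribution $\Upsilon$ on $R$, with coefficients of absolute value at most $N$, such that the following holds. No quantum algorithm running in time $2^{o(N^{1/\eta})}$ distinguishes classical RLWE samples with a uniform secret from uniform pairs with advantage $1/\mathrm{poly}(N)$. The number of samples is limited only by the running time.

This follows from the strongly sub-exponential assumption of [AGS19, Assumption 3], specialized to $\log q=\lceil N^{1/\eta}\rceil$. Their errors are Gaussian of width at most $\sqrt N$, and truncating these at $N$ changes a sample by only $2^{-\Omega(N)}$ in statistical distance.

As usual, the secret may instead be drawn from $\Upsilon$ [ACPS09]. Half of the elements of $R_q$ are units, so we quickly find a sample $(a_0,b_0)$ with $a_0$ invertible. Map every later sample $(a,b)$ to $(-aa_0^{-1},\,b-aa_0^{-1}b_0)$. This preserves uniform pairs, and it turns RLWE samples into samples whose secret is the error of $(a_0,b_0)$.

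#### 3.2.1 A table from Ring-LWE

Let $k=\lfloor\kappa/\log^2N\rfloor$. Choose $a\in R$ with uniform coefficients in $\{0,\dots,q-1\}$, and choose $s_1,\dots,s_k\sim\Upsilon$. For $x\in\{0,1\}^k$, let $V(x)\in\mathbb Z$ be the constant coefficient of $a\prod_i s_i^{x_i}\in R$. Define
$$g(x)=\text{the most significant of the $\kappa$ bits of } V(x)\bmod q. \tag{2}$$
This is one output bit of the function in [BPR12]. We include their security argument in order to track the parameters.

**Lemma 3.3.** *Under Assumption 2, no quantum algorithm running in time $2^{O(k)}$ distinguishes the table of $g$ from a uniform table with advantage at least $1/4$ for all large $N$.*

**Proof.** Label a binary tree of depth $k$ by elements of $R_q$. The root has label $a$. For $y\in\{0,1\}^{i-1}$, put
$$z_{y0}=z_y,\qquad z_{y1}=z_ys_i+e_y,$$
with independent $e_y\sim\Upsilon$. At a leaf $x$ we have, modulo $q$,
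$$z_x=a\prod_is_i^{x_i}+\sum_{i:\,x_i=1}e_{x_1\dots x_{i-1}}\prod_{j>i}s_j^{x_j}.$$
The coefficient $\ell_1$-norm is submultiplicative on $R$ and is at most $N^2$ on the support of $\Upsilon$. Hence the constant coefficient of $z_x$ is within $E=kN^{2k}$ of $V(x)$ modulo $q$.

Call the labelling *bad* if the constant coefficient of some leaf is within $E$ of $0$ or $q/2$ modulo $q$. If it is not bad, the top bits of these coefficients form exactly the table of $g$. Independent uniform leaves are bad with probability at most $2^k(4E+2)/q=o(1)$, since $k\log N=o(\kappa)$.

Suppose $\mathcal D$ is a distinguisher as in the statement. Given the leaves, let $\mathcal D'$ accept if they are bad, and otherwise run $\mathcal D$ on their top bits. On the leaves defined above, $\mathcal D'$ accepts at least as often as $\mathcal D$ accepts $g$. On uniform leaves, it accepts at most $o(1)$ more often than $\mathcal D$ accepts a uniform table. So $\mathcal D'$ has advantage at least $1/4-o(1)$.

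In hybrid $i$, choose the labels at depth $i$ independently and uniformly, and generate the deeper labels as above. Hybrid $0$ is the labelling above, and hybrid $k$ is uniform. The sibling pairs at depth $i$ are RLWE samples with secret $s_i$ in hybrid $i-1$, and uniform pairs in hybrid $i$. Embedding a challenge at a random depth therefore distinguishes RLWE with advantage $\Omega(1/k)$. This takes time $2^{O(k)}=2^{o(N^{1/\eta})}$, contradicting Assumption 2. ∎

#### 3.2.2 Evaluating the table in small depth

Evaluating ring products at roots of unity goes back to [BPR12], and the correction term $\rho$ below is familiar from threshold circuits for division [HAB02]. The point of the next lemma is its depth bound.

**Lemma 3.4.** *Fix an integer $r\ge1$ and $\varepsilon>0$. If $N$ is large and $kN\kappa\le w^{r-\varepsilon}$, then every function of the form (2) has a circuit of depth $r+2$ with $2^w\mathrm{poly}(w)$ gates.*

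**Proof.** We proceed in three steps.

*Step 1: writing $V$ as one sum.* We have $|V(x)|\le qN^{2k}\le2^{3\kappa}$. By Fact 2.2, choose $3\kappa+3$ distinct primes $p\le N^{C_0}=\mathrm{poly}(w)$ with $p\equiv1\pmod{2N}$. Their product $P$ satisfies $|V(x)|\le P/8$.

Modulo each such $p$, the polynomial $X^N+1$ has $N$ distinct roots $\zeta$, and $\sum_\zeta\zeta^j=0$ for $0<j<N$. So the constant coefficient of any $t\in R$ is congruent to $N^{-1}\sum_\zeta t(\zeta)$.

Call a pair $(p,\zeta)$ a *slot*. There are $M=(3\kappa+3)N$ slots. For each slot, define residues in $\{0,\dots,p-1\}$ by
$$\pi_{p,\zeta}(x)=\prod_{i:\,x_i=1}s_i(\zeta)\bmod p,\qquad c_{p,\zeta}(x)=(NP/p)^{-1}a(\zeta)\,\pi_{p,\zeta}(x)\bmod p .$$
The Chinese remainder theorem gives an integer $\rho(x)$ with
$$V(x)=\sum_{p,\zeta}\frac Pp\,c_{p,\zeta}(x)-\rho(x)P. \tag{3}$$

*Step 2: computing short sums over the slots.* A *tally* is a function of the form
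$$\sum_{p,\zeta}\varphi_{p,\zeta}\big(\pi_{p,\zeta}(x)\big),$$
where the $\varphi_{p,\zeta}$ take non-negative integer values bounded by $\mathrm{poly}(w)$. We claim that every Boolean function of $O(1)$ tallies is computed by an $(r,w)$-network.

A residue, or a tuple of $O(1)$ partial tallies, fits in a word of $O(\log w)$ bits. Choose a power of two $b=\Theta(w/\log w)$ such that $b$ words occupy at most $w$ bits. One layer can then compute any word that is a function of $b$ words in the preceding layer.

Let $k'\le2k$ be a power of two with $k'\ge k$. List the $k$ factors of each product $\pi_{p,\zeta}$, padded with ones to length $k'$, one slot after another. Each factor depends on at most one input bit. The list has length $Mk'\le12kN\kappa\le b^r$ for large $N$. Pad it to length $b^r$ with dummy slots that contribute zero, and place a complete $b$-ary tree of height $r$ over it.

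Since $b$ and $k'$ are powers of two, every node covers either a proper part of one slot or a union of whole slots. In the first case, store the product of its factors modulo $p$. In the second case, store the contributions of its slots to the tallies. In both cases the node's word is determined by the words of its children. The final Boolean function can be absorbed into the root. This proves the claim.

*Step 3: recovering the top bit.* By (3), $\sum_{p,\zeta}c_{p,\zeta}/p$ is within $1/8$ of $\rho$. It is also within $1/8$ of
$$\frac1{8M}\sum_{p,\zeta}\left\lfloor 8M\,c_{p,\zeta}/p\right\rfloor .$$
So $\rho$ is the integer nearest to this last quantity, and is a function of one tally.

Reduce each of the $M+1$ summands in (3), including $-\rho P$, modulo $q$. Write the results in base $2^v$, where $v=\lceil\log(M+1)\rceil$, and let $C_j$ be the sum of their $j$-th digits. Then $C_j<2^{2v}$. Moreover, $C_j$ is a function of two tallies, one for the digits of the slots and one for $\rho$. Put
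$$Y=\sum_j(C_j\bmod2^v)\,2^{vj},\qquad Z=\sum_j\lfloor C_j/2^v\rfloor\,2^{v(j+1)} .$$
Then $Y+Z\equiv V\pmod q$, and each binary digit $Y_i$ or $Z_i$ is a function of at most two tallies.

Set $Y_{-1}=Z_{-1}=0$. When adding $Y$ and $Z$, the carry into position $\kappa-1$ equals $Y_i$, where $i<\kappa-1$ is the largest index with $Y_i=Z_i$. Therefore
$$g=\bigvee_{i=-1}^{\kappa-2}\Big(\big[Y_i=Z_i\text{ and }Y_{\kappa-1}\oplus Z_{\kappa-1}\oplus Y_i=1\big]\wedge\bigwedge_{i<j<\kappa-1}[Y_j\ne Z_j]\Big).$$
Each bracket is a function of $O(1)$ tallies. By Step 2 and Lemma 2.1, it has an AND-topped circuit of depth $r+1$ with $2^w\mathrm{poly}(w)$ gates. These top gates merge with the displayed ANDs, and the outer OR brings the depth to $r+2$. ∎

## 4 Pseudo-random tables vs. quantum learning

We first prove Result 1. Hypotheses are allowed values in $[-1,1]$, so that we can later average over irrelevant variables.

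**Theorem 4.1.** *Let $g_1,\dots,g_m:[L]\to\{\pm1\}$ be independent uniformly random functions, and let $F(x)=\prod_ig_i(x_i)$. If a quantum algorithm makes $Q$ queries to $F$ and outputs $h:[L]^m\to[-1,1]$, then*
$$\mathbb E\,\langle h,F\rangle^2\le\left(\frac{4(Q+1)}L\right)^m .$$

**Proof.** Defer all measurements to the end. Up to Hadamard gates on the answer qubit, a query maps $|x,b\rangle$ to $F(x)^b|x,b\rangle$.

For a tuple $S=(S_1,\dots,S_m)$ of subsets of $[L]$, write $g^S=\prod_i\prod_{j\in S_i}g_i(j)$. Write $S\oplus x$ for the tuple $(S_i\triangle\{x_i\})_i$, so that $F(x)g^S=g^{S\oplus x}$. A query enlarges each $S_i$ by at most one element. Hence the final state has the form
$$|\psi_g\rangle=\sum_Sg^S|v_S\rangle ,$$
where the vectors $|v_S\rangle$ do not depend on $g$ and vanish unless $|S_i|\le Q$ for all $i$. Put $\alpha(S)=\|v_S\|$. The monomials $g^S$ are orthonormal, so $\|\alpha\|_2^2=\mathbb E_g\|\psi_g\|^2=1$.

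Let $\{\Pi_h\}$ be the final measurement, and put $O_{x,y}=\sum_hh(x)h(y)\Pi_h$. Then $\|O_{x,y}\|\le1$. For independent uniform $x,y\in[L]^m$,
$$
\begin{aligned}
\mathbb E\,\langle h,F\rangle^2
&=\mathbb E_{x,y}\,\mathbb E_g\big[F(x)F(y)\langle\psi_g|O_{x,y}|\psi_g\rangle\big]\\
&=\mathbb E_{x,y}\sum_S\langle v_{S\oplus x\oplus y}|O_{x,y}|v_S\rangle\\
&\le\mathbb E_{x,y}\sum_S\alpha(S\oplus x\oplus y)\,\alpha(S)\\
&=\big\|(A/L)^{\otimes m}\alpha\big\|_2^2 .
\end{aligned}
$$
Here $A$ is the adjacency matrix of the hypercube whose vertices are the subsets of $[L]$.

Let $J$ project onto the subsets of size at most $Q$. Since $\alpha=J^{\otimes m}\alpha$, the last expression is at most $(\|AJ\|/L)^{2m}$.

Write $A=U+U^{\mathsf T}$, where $U$ adds an element to a set. The matrix $UJ$ has column sums at most $L$ and row sums at most $Q+1$. The matrix $U^{\mathsf T}J$ has column sums at most $Q$ and row sums at most $L$. The norm of a non-negative matrix is at most the geometric mean of its largest row sum and its largest column sum. Thus $\|AJ\|\le2\sqrt{(Q+1)L}$, which proves the theorem. ∎

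We next turn a learner into a distinguisher. The distinguisher of [AGS19] tests the hypothesis at a single point, so its advantage is only as large as the bias. Ours estimates the correlation, so a small bias increases its running time but leaves its advantage constant.

**Lemma 4.2.** *Let $L$ be a power of two with $m\log L\le n$. Consider a distribution on $m$-tuples of tables of length $L$ such that $F(x)=\prod_ig_i(x_i)$, padded with irrelevant variables, always lies in $\mathsf{AC}^0_d(n)$. Suppose a learner for this class has bias $\beta$, makes $Q$ queries and runs in time $T$, where*
$$\big(4(Q+1)/L\big)^m\le\beta^2/400 .$$
*Then the tables can be distinguished from uniform tables with advantage at least $0.3$ in quantum time $\mathrm{poly}(n,T,L,1/\beta)$.*

**Proof.** Run the learner, answering its quantum queries from the given tables. Estimate $\langle h,F\rangle$ using $\lceil400/\beta^2\rceil$ uniform points, and accept if the estimate is at least $\beta$. By Chebyshev's inequality, the estimate has error less than $\beta/2$ with probability at least $0.99$.

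Under the given distribution, $\langle h,F\rangle\ge2\beta$ with probability at least $1/3$. So we accept with probability at least $0.33$.

For uniform tables, average $h$ over the irrelevant variables, which preserves its correlation with $F$. Theorem 4.1 and Markov's inequality give $\Pr[\langle h,F\rangle\ge\beta/2]\le0.01$. So we accept with probability at most $0.02$. ∎

### 4.1 Hardness for very small bias

The formal version of Result 2 is as follows.

**Theorem 4.3.** *Under Assumption 1, for all integers $d\ge4$ and $c\ge1$ there is $\gamma>0$ with the following property. No learner that makes at most $n^c$ quantum membership queries and runs in time $2^{\mathrm{polylog}\,n}$ has bias $2^{-\gamma\log^{d-2}n}$ on $\mathsf{AC}^0_d(n)$ under the uniform distribution.*

**Proof.** Use the construction of Section 3.1.1 with $\sigma=2c+4$. For large $u$, set $n=2^{2w}=\lambda^{2\sigma}$. Then $L=n^{\sigma/2}=n^{c+2}$.

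Let $m=\Theta(\log^{d-3}n)$ be as in Lemma 3.2. The XOR of $m$ tables from $\mathcal T$ has $m\log L\le n$ variables and a depth-$d$ circuit with $\sqrt n\,\mathrm{polylog}\,n\le n$ gates. So it lies in $\mathsf{AC}^0_d(n)$.

Put $\beta=n^{-m/4}=2^{-\Theta(\log^{d-2}n)}$, and choose $\gamma>0$ such that $\beta\le2^{-\gamma\log^{d-2}n}$ for all large $u$. A learner as in the statement then has bias $\beta$. For large $n$,
$$\left(\frac{4(n^c+1)}{L}\right)^m\le n^{-m}\le\frac{\beta^2}{400}.$$
Lemma 4.2 gives a distinguisher for $\mathcal T^m$ with advantage $0.3$ and size $2^{\mathrm{polylog}\,n}=2^{\mathrm{polylog}\,\lambda}$. This contradicts Lemma 3.1. ∎

### 4.2 Hardness for quasi-polynomially many queries

We now prove Result 3.

**Theorem 4.4.** *Under Assumption 2, let $d\ge7$ and $1\le\nu<(d-2)/4$. No learner with quantum membership queries that runs in time $2^{\log^\nu n}$ has bias $2^{-\log^\nu n}$ on $\mathsf{AC}^0_d(n)$ under the uniform distribution.*

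**Proof.** Choose rational constants $\eta>2$ and $\mu$ with $\nu<\mu<(d-2)/(2+\eta)$. Given a large power of two $N$, set $w=\lfloor N^{1/(\eta\mu)}\rfloor$ and $n=2^{2w}$. The parameters of Section 3.2 then satisfy
$$N=\Theta(w^{\eta\mu}),\qquad\kappa=\Theta(w^\mu),\qquad k=\Theta(w^\mu/\log^2w).$$
Thus $kN\kappa=O(w^{(2+\eta)\mu})\le w^{d-2-\varepsilon}$ for some $\varepsilon>0$. By Lemma 3.4 with $r=d-2$, every function (2) lies in $\mathsf{AC}^0_d(n)$.

Suppose the learner exists, and apply Lemma 4.2 with $m=1$ and $L=2^k$. Since $\log n\le\log^\nu n=o(k)$, each of $n$, $Q$, $T$ and $1/\beta$ is $2^{o(k)}$. The hypothesis of that lemma therefore holds. We obtain a distinguisher with advantage $0.3$ that runs in time $2^{O(k)}$, contradicting Lemma 3.3. ∎

The same tables limit natural proofs in the sense of Razborov and Rudich [RR97].

**Corollary 4.5.** *Under Assumption 2, let $d\ge7$ and $\theta>4/(d-2)$. No bounded-error quantum algorithm running in time $2^{O(k)}$ can, for all large $k$, reject half of all tables of length $2^k$ while accepting every table that has a depth-$d$ circuit of size $2^{k^\theta}$.*

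**Proof.** Choose $\eta>2$ with $2+\eta<\theta(d-2)$, and let $w=\lfloor k^\theta/2\rfloor$. Then $kN\kappa=k^{2+\eta+o(1)}\le w^{d-2-\varepsilon}$ for some $\varepsilon>0$. By Lemma 3.4, every function (2) has a depth-$d$ circuit of size at most $2^{k^\theta}$. After error reduction, the algorithm would contradict Lemma 3.3. ∎

For comparison, Håstad's lower bound [Hås86] is natural and has exponent $1/(d-1)$. Loff et al. [LSTU26] prove a barrier at exponent $7/(d-5)$. Their barrier is unconditional, but it applies only to properties computable in $\mathsf{AC}^0$.

## A Weak learning by Fourier sampling

The following proposition is a direct consequence of known results. It shows that the exponent in Theorem 4.3 cannot be raised above $d-1$.

**Proposition A.1.** *For every $d\ge2$, there is a polynomial-time learner that uses five uniform quantum examples and, with probability at least $1/3$, achieves bias $2^{-O(\log^{d-1}n\,\log\log n)}$ on $\mathsf{AC}^0_d(n)$.*

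**Proof.** By [Tal17], there is a family $\mathcal S$ of at most $W=2^{O(\log^{d-1}n\,\log\log n)}$ sets with $\sum_{S\in\mathcal S}\hat f(S)^2\ge0.9$. The members of $\mathcal S$ with $\hat f(S)^2<1/(10W)$ carry mass at most $0.1$. So the coefficients with $\hat f(S)^2\ge1/(10W)$ carry mass at least $0.8$.

Apply Hadamard gates to all qubits of an example and measure. With probability $1/2$ the label qubit reads $1$. Conditioned on this, the other qubits give $S$ with probability $\hat f(S)^2$ [BJ99]. Five examples therefore yield such a sample with probability $31/32$.

Output the parity on the first sampled set $S$, with a uniformly random sign. With probability at least $\frac{31}{32}\cdot0.8\cdot\frac12>\frac13$, its correlation with $f$ is at least $(10W)^{-1/2}$. ∎
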